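# Parameter Counting Is Tight for Universal Restricted Boltzmann Machines, up to a Polynomial Additive Term

Claude

*Autonomous unpublished manuscript*

**Abstract.** A restricted Boltzmann machine (RBM) with $n$ visible units needs at least $2^n/(n+1)-1$ hidden units to approximate every distribution on $\{0,1\}^n$. The best published upper bound is larger by a factor of order $\log n$, so the two bounds differ by exponentially many units. We show that $2^n/(n+1)+O(n^8)$ hidden units suffice. When $n+1\ge16$ is a power of two, we show that $2^n/(n+1)$ suffice, which is one more than the lower bound. In both cases every strictly positive distribution is represented exactly, with finite weights. For the same special values of $n$, we also determine exactly the width that a one-hidden-layer ReLU network needs to express all real functions on the cube.

## 1 Introduction

A basic question about a parametric model is how much of its parameter budget becomes expressive power. An RBM with $n$ visible and $m$ hidden binary units has $(m+1)(n+1)-1$ parameters, while the distributions on $\{0,1\}^n$ form a simplex of dimension $2^n-1$. Universal approximation therefore requires at least

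$$m_0(n):=\lceil 2^n/(n+1)\rceil-1$$

hidden units. Finding the smallest sufficient number $m(n)$ is a long-standing open problem [MM15, Mon18].

There are two reasons to doubt that $m(n)$ is close to $m_0(n)$. The first is a sign constraint. Each hidden unit adds a convex function to the log-probability, with output weight fixed to one, so a full-dimensional model can still miss part of the simplex. This happens for $n=3$ and $m=m_0(3)=1$ [MR17]. The second is that the vertices of the cube are far from general position. It is not clear that almost every unit can control $n+1$ of them independently.

In this work we show that the two obstacles together cost only polynomially many units. For infinitely many $n$, they cost at most one.

## 2 Related Work

**Universal Approximation by RBMs.** Universality was established with about $2^n$ hidden units [FH91, You96, LB08], and then with $2^{n-1}-1$ [MA11]. The closest work to ours is by Montúfar and Rauh [MR17], who obtain $2(\log n+1)2^n/(n+1)$. They use the nearly linear regime of the softplus function to let one unit control several interaction coefficients. We work in the same regime, but use all $n+1$ parameters of almost every unit.

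**Dimension of the Model.** Cueto, Morton and Sturmfels [CMS10] bound the dimension of the RBM from below through its piecewise linear (tropical) limit. The spaces $T(\ell)$ below are the blocks of their Jacobian, and the use of Hamming codes in this context is also theirs. Montúfar and Morton [MM17] prove that the RBM always has the expected dimension. These results are local and do not give universality. Coverings by Hamming balls of radius one, as in [CMS10], also cannot give a polynomial additive term, since for even $n$ they need at least $2^n/n$ balls [vW88].

**Efficient Representations and Memorization.** Martens et al. [MCPZ13] represent symmetric functions with polynomially many hidden units, and Reinhart and De les Coves [RD26] relate efficient RBMs to sums of small ridge functions. Our Lemma 3 is a version of this idea. For feedforward networks, about $N/n$ neurons, up to a constant factor, memorize $N$ points in general position [Bau88, BELM20]. The cube does not satisfy that assumption.

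## 3 Summary of Results

Our main result is the following (see Theorems 1 and 2 for formal statements).

**Informal Theorem 1.** *The excess $m(n)-m_0(n)$ is at most polynomial in $n$. It is at most $1$ when $n=15,31,63,\dots$*

**Example 1.** For $n=15$, the published bounds are $2047\le m(15)\le 6642$ [MR17, Table 2]. We obtain $m(15)\in\{2047,2048\}$. For $n=31$, the upper bound drops from $504{,}141{,}876$ to $67{,}108{,}864$, against a lower bound of $67{,}108{,}863$.

The polynomial bound is asymptotic. We have not optimized its exponent, and the constant in our proof is very large. The bound for $n=15,31,63,\dots$ has no hidden constants.

## 4 Setting and Formal Result

**Model.** Let $Q_n=\{0,1\}^n$, and let $\mathcal A$ be the space of affine functions on $Q_n$. Write $s_+=\max(s,0)$ and $\operatorname{sp}(s)=\log(1+e^s)$. Summing out the hidden units, $\mathrm{RBM}_{n,m}$ consists of the distributions

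$$P(x)\propto\exp\Big(a_0(x)+\sum_{j=1}^m\operatorname{sp}(a_j(x))\Big),\qquad a_0,\dots,a_m\in\mathcal A .$$

Let $m(n)$ be the least $m$ for which this set is dense in the simplex. The set is semialgebraic of dimension at most $(m+1)(n+1)-1$, and so is its closure. This gives the known bound $m(n)\ge m_0(n)$.

**Main Result.**

**Theorem 1.** *There is an absolute constant $C$ such that, for every $n$ and every $m\ge 2^n/(n+1)+Cn^8$, the model $\mathrm{RBM}_{n,m}$ contains every strictly positive distribution on $Q_n$. In particular,*

$$m(n)=\frac{2^n}{n+1}+O(n^8).$$

**Certificates.** Both of our theorems rest on the following notion.

**Definition 1.** A *unit* is a function $\ell\in\mathcal A$ with no zero on $Q_n$. Its *tangent space* is
$$T(\ell)=\{a\cdot\mathbf 1[\ell>0]:a\in\mathcal A\}.$$
A list of units $\ell_1,\dots,\ell_m$ is *balanced* if $\sum_j(\ell_j)_+\in\mathcal A$. The *cost* of a subspace $V\subseteq\mathbb R^{Q_n}$ is the least length of a balanced list with $V\subseteq\mathcal A+\sum_jT(\ell_j)$.

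A *ridge function of range $R$* is a function $\varphi\circ g$, where $\varphi$ is arbitrary and $g\in\mathcal A$ is integer-valued with $\max g-\min g\le R$. The next three lemmas are proved in Appendix B.

**Lemma 1 (Certificate).** *If $\operatorname{cost}(\mathbb R^{Q_n})\le m$, then $\mathrm{RBM}_{n,m}$ contains every strictly positive distribution.*

**Lemma 2 (Extension).** *If units $\ell_1,\dots,\ell_k$ satisfy $\sum_j(\ell_j)_+\in V$, then $\operatorname{cost}\big(V+\sum_jT(\ell_j)\big)\le\operatorname{cost}(V)+k$.*

**Lemma 3 (Ridge Functions).** *The span of $N$ ridge functions of range $R$ has cost at most $n+NR$.*

### 4.1 Proof Outline for Theorem 1

By these lemmas, it suffices to find $\lfloor2^n/(n+1)\rfloor$ units with two properties. Their tangent spaces, together with at most $n$ point indicators, must span $\mathbb R^{Q_n}$. The sum of their positive parts must collapse to polynomially many ridge functions of polynomial range.

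We split the cube into fibers of slightly more than $n$ points. Each unit is centered in one fiber. It is responsible for $O(\log n)$ points there, and for one point in each neighboring fiber. Giving all fibers the same number of units leaves up to $n$ points uncovered in each, which is an exponential loss in total.

The main step removes this loss. A unit whose slope in one direction is nearly zero can shift any subset of its other neighboring points along that direction. We use such units to merge the remainders along a binary tree, adding a unit whenever $n+1$ uncovered points have been collected (Lemma 4). A sweep through the cube then shows that the resulting linear system is block triangular (Lemma 6).

Finally, the weights of a unit, relative to its center, depend only on its role and on the first five ones in the address of its fiber. The units thus form polynomially many classes, and each class sums to a single ridge function (Lemma 7).

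## 5 Special Case: Hamming Lengths

When $n+1$ is a power of two there is no remainder. In this case we find units that balance each other, so that no auxiliary units are needed.

**Theorem 2.** *Let $n=2^r-1$ with $r\ge4$. There are $2^n/(n+1)$ units whose tangent spaces span $\mathbb R^{Q_n}$ and whose positive parts sum to a constant. Hence $\mathrm{RBM}_{n,\,2^n/(n+1)}$ contains every strictly positive distribution, and*

$$m_0(n)\le m(n)\le m_0(n)+1.$$

The units are the translates, by a Hamming code, of one weighted ball of radius slightly above two (Appendix C). Our certificates also apply to feedforward networks.

**Corollary 1.** *Let $w(n)$ be the least $m$ such that every function $Q_n\to\mathbb R$ has the form $b+\sum_{j\le m}\alpha_j(a_j)_+$, with $b,\alpha_j\in\mathbb R$ and $a_j\in\mathcal A$. Then $w(n)=2^n/(n+1)+O(n^8)$. If $n=2^r-1\ge15$, then $w(n)=2^n/(n+1)$.*

## 6 Conclusion

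We showed that parameter counting determines the size of a universal RBM up to an additive polynomial, and up to one unit at Hamming lengths. We do not determine which of the two remaining values is correct at those lengths. Two further questions are whether $m(n)-m_0(n)$ is bounded for all $n$, and how large the weights must be when $m$ is this small.

## A Proof of Theorem 1

We show that $\operatorname{cost}(\mathbb R^{Q_n})\le2^n/(n+1)+O(n^8)$. A point indicator $\delta_x$ is a function of the Hamming distance to $x$, hence a ridge function of range $n$. By Lemma 3 the cost is finite for every $n$, so we may assume that $n$ is large.

**Notation.** Let $p$ be the least integer with $2^p\ge n(\log_2n)^{2/3}$, and let $t=n-p$. Write

$$2^p=k(n+1)+\rho,\qquad 0\le\rho\le n,$$

so that $k=\Theta(p^{2/3})$. Points are pairs $(y,u)\in Q_p\times Q_t$. We call $u$ the *fiber* of the point, and the Hamming weight $|y|$ its *level*. The *cell* $(h,u)$ consists of the $\binom ph$ points of level $h$ in fiber $u$. Addition in $Q_t$ is modulo 2.

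A *cylinder of length $j$* is a subset of $Q_t$ obtained by fixing the first $j$ bits. It is *short* if these bits contain at most two ones, or exactly three ones of which one is bit $j$. Let $X_j$ be the cylinder with prefix $0^{j-1}1$.

A function on $Q_t$ is *$q$-local* if it depends only on the list of positions of the first $q$ ones. The list is shorter when there are fewer ones. Membership in a short cylinder is 3-local.

Each unit will have a *center* $c\in Q_t$ and will be responsible for $n+1$ points. Of these, $p+1$ lie in fiber $c$ and form its *block*. The others are its *probes*, one for each direction $l\in[t]$. Probe $l$ normally lies in fiber $c+e_l$. A *special* unit also has a *free direction* $i$ and a set $L\subseteq[t]\setminus\{i\}$, and its probes $l\in L$ are *displaced* to fiber $c+e_l+e_i$. Points assigned to no unit are *holes*.

### A.1 Routing the remainder

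A *move* is a triple $(C,i,L)$, where $C$ is a cylinder of length at least $i$ and $L\subseteq[t]\setminus\{i\}$. It will be carried out by one special unit at each center in $C$. Put $K=200$.

**Lemma 4 (Routing).** *There exist a set $J\subseteq[t]$, a list of moves, and a function $\eta:Q_t\to\mathbb Z_{\ge0}$ of total mass at most $n$, supported on points of weight two, such that on $Q_t$*

$$\rho=\eta+\sum_{j\in J}\Big((p+1)\mathbf 1_{X_j}+\sum_{l=1}^t\mathbf 1_{X_j+e_l}\Big)+\sum_{(C,i,L)}\sum_{l\in L}\big(\mathbf 1_{C+e_l+e_i}-\mathbf 1_{C+e_l}\big).\tag{1}$$

*Moreover:*

1. *For every move, the cylinders $C$, $C+e_i$, $C+e_l$ and $C+e_l+e_i$ ($l\in L$) are short.*
2. *The moves can be colored with $K$ colors so that moves of equal color have disjoint cylinders $C$.*

*Proof.* The routing follows the standard in-order embedding of a binary tree in the cube [Lei92]. Identify integer functions on $Q_t$ with elements of $\mathbb Z[z_1,\dots,z_t]/(z_l^2-1)$, so that multiplication by $z_l$ is translation by $e_l$. Put

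$$z_0=1,\qquad G_j=\prod_{l>j}(1+z_l),\qquad E=p+1+\sum_{l=1}^tz_l .$$

A monomial times $G_j$ is the indicator of a cylinder of length $j$, and $z_lG_j=G_j$ for $l>j$.

Let $\rho_0=\rho$. Define $\epsilon_j\in\{0,1\}$ and $\rho_j\in\{0,\dots,n\}$ by $2\rho_{j-1}=\epsilon_j(n+1)+\rho_j$, and let $J=\{j:\epsilon_j=1\}$. Since $n\le2(t-2)$, we can choose a linear form $A_j$ in $z_1,\dots,z_t$ that involves neither $z_j$ nor $z_{j+1}$, with coefficients in $\{0,1,2\}$ summing to $\rho_j$.

Set $P_j=z_jA_jG_j$. Then $P_0=\rho G_0$ is the constant function $\rho$, and we take $\eta=P_t$. For $1\le j\le t$, expanding $G_{j-1}=(1+z_j)G_j$ gives

$$\begin{aligned}P_{j-1}-P_j={}&\epsilon_jz_jEG_j+z_{j-1}z_j(z_j-1)A_{j-1}G_j+2z_j(z_{j-1}-1)A_{j-1}G_j\\&+z_j(2A_{j-1}-\epsilon_jE-A_j)G_j .\end{aligned}$$

The first term is the contribution of $j$ to the sum over $J$ in (1).

The form $A_{j-1}$ is a sum of two forms with $0/1$ coefficients, neither involving $z_{j-1}$ or $z_j$. So the second term is realized by two moves with cylinder $z_{j-1}z_jG_j$ and free direction $j$. The third term vanishes for $j=1$. Otherwise it is realized by four moves with cylinder $z_jG_j$ and free direction $j-1$.

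The coefficients of $2A_{j-1}-\epsilon_jE-A_j$ sum to zero. Hence the last term equals $\sum_{i\le j}d_i\,z_j(z_i-1)G_j$, for integers $|d_i|\le4$. Let $i'=i-1$ if $i\ge2$, and $i'=2$ if $i=1$. Use $|d_i|$ moves with free direction $i$ and $L=\{i'\}$. Their cylinder is $z_jz_{i'}G_j$ if $d_i>0$, and $z_jz_iz_{i'}G_j$ if $d_i<0$. Summing over $j$ proves (1).

Every cylinder listed in item 1 is $G_j$ multiplied by at most two variables, or by $z_j$ and two variables. It is therefore short.

For $j\ge3$, the prefix of the cylinder $C$ of a move has at most three ones, and the last is in position $j-1$ or $j$. A given $u$ thus lies in such cylinders for at most six values of $j\ge3$, and for at most eight values of $j$ in all. For fixed $j$, a given cylinder is used by at most six moves from the second and third terms. It is used by at most $16$ moves from the last term, since it determines $i$ up to four choices. So $u$ lies in the cylinders of at most $8\cdot22\le K$ moves.

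Any two cylinders are nested or disjoint. Greedy coloring in order of increasing length therefore proves item 2. ∎

### A.2 Construction of the units

We first fix a way of breaking ties within a level. Let $\Gamma=(p+1)2^p$.

**Lemma 5.** *For $2\le r\le p-2$ there is $\gamma^r\in\mathbb Z^p$ with $\|\gamma^r\|_1\le\Gamma$ such that $y\mapsto\gamma^r\cdot y$ is injective on $Q_p$, and the set $\Sigma_r$ of the $p$ points of weight $r$ with the largest values is affinely independent.*

*Proof.* Let $\omega_a=1$ for $a<r$, $\omega_a=0$ for $a\in\{r,r+1\}$, and $\omega_a=-1$ for $a>r+1$. Put $\gamma^r_a=2^p\omega_a+2^{a-1}$. The residue of $\gamma^r\cdot y$ modulo $2^p$ determines $y$, and the order given by $\gamma^r$ refines the order given by $\omega$.

Among $r$-element sets, $[r]$ maximizes $\omega$. The other sets within $1$ of this maximum are obtained by exchanging one $a\le r$ for one $b>r$, where $a=r$ or $b=r+1$. These $p-1$ pairs $\{a,b\}$ form a spanning tree on $[p]$, so the differences $e_b-e_a$ are linearly independent. ∎

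We also set $\gamma^p_a=2^{a-1}$.

**Centers and levels.** A unit is indexed by its center $c$ and a *level* $r$. Let $h_0=\lfloor p/2\rfloor$. We use the following units.

- At every center, $k-2K$ *rigid* units. One has level $p$ and is called *terminal*. The others have levels $p-2,p-3,\dots,p-(k-2K)$.
- At every center, $2K$ *flexible* units, with levels $h_0+3s$ for $1\le s\le2K$.
- At every center in $\bigcup_{j\in J}X_j$, one *extra* unit, with level $h_0+6K+3$. Note that the $X_j$ are disjoint.

For large $n$ these levels are distinct, and all rigid levels exceed $3p/4$.

Consider a move $(C,i,L)$ of color $\kappa\in[K]$. The bit $c_i$ is constant on $C$. Choose $s\in\{2\kappa-1,2\kappa\}$ so that $r=h_0+3s$ satisfies

$$r\equiv c_i\pmod2 .\tag{2}$$

Make the units of level $r$ centered in $C$ special, with data $(i,L)$. By the coloring, no unit is used by two moves.

Place $\eta(u)$ holes in fiber $u$. Before displacement, the rigid and flexible units require $k(n+1)$ places in each fiber. By (1), blocks, probes and holes together require exactly $2^p$ places in each fiber. Since there are at most $n$ holes, the number of units is $\lfloor2^n/(n+1)\rfloor$.

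**Assigning cells.** We distribute the places among cells by four rules.

1. A non-terminal block of level $r$ takes $p$ places in cell $(r,c)$ and one in $(r-1,c)$. A terminal block takes all of $(p-1,c)$ and $(p,c)$.
2. Holes go to level $h_0$.
3. Consider a non-rigid unit of level $r$. Its probe in the free direction, if it has one, goes to level $r$. Each other probe goes to the level $h\in\{h_0,h_0+1\}$ with $h\equiv r\pmod 2$ if it is not displaced, and $h\equiv r+1\pmod 2$ if it is.
4. In each fiber, the probes of rigid units fill the remaining places, in a fixed order. The $t$ probes of terminal units take the $t$ highest ones.

These rules are feasible. Holes and non-rigid units require $2K(n+1)+\rho=O(n)$ places per fiber, all at levels $h_0+O(1)$. Each such cell has $\Omega(2^p/\sqrt p)=\omega(n)$ points. Non-terminal blocks use at most $p+1\le\binom p2$ places of any cell.

Fewer than $2^{0.92p}<t$ points of a fiber have level above $2p/3$. Hence the probes of non-terminal rigid units have level at most $2p/3$. Those of terminal units have level at most $p-2$.

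If probe $l$ of a unit of level $r$ has level $h_l$, put $\beta_l=r-h_l$. We have shown that

$$\beta_l\ge2\ \text{ for all } l,\ \text{ except that }\beta_i=0\text{ in a free direction }i.\tag{3}$$

Also, by (2) and rule 3, if a probe $l\ne i$ of a special unit lies in cell $(h,u)$, then

$$h\equiv u_i\pmod 2 .\tag{4}$$

**Assigning points.** Label each probe by the level of its unit, its direction, and the move that displaced it, if any. Probes in the same fiber have distinct labels. Fix an order on labels, and treat each cell $(h,u)$ with $h\le p-2$ as follows.

1. If a unit has center $u$ and level $h$, its block takes $\Sigma_h$.
2. Each hole takes the lexicographically first unassigned point.
3. In order of label, each probe takes the unassigned point that maximizes $\gamma^r\cdot y$, where $r$ is the level of its unit.
4. If a unit has center $u$ and level $h+1$, exactly one point remains. This *leftover* point goes to the block of that unit.

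**Weights.** Fix a unit with center $c$ and level $r$, and write $\gamma=\gamma^r$. Let $y^l\in Q_p$ be the point taken by probe $l$. Let $\theta=\min_{y\in\Sigma_r}\gamma\cdot y$, or $\theta=\sum_a\gamma_a$ for a terminal unit. Put

$$\mu_l=\begin{cases}\gamma\cdot y^l-\theta&\text{if probe $l$ is not displaced},\\ \gamma\cdot y^l-\gamma\cdot y^i&\text{if it is displaced along the free direction $i$.}\end{cases}$$

Let $v=u+c\in Q_t$. Each $v_l$ equals $u_l$ or $1-u_l$, so it is an affine function. Define

$$b(y,u)=r-|y|-\sum_l\beta_lv_l,\qquad \ell(y,u)=(p+6)\Gamma\,b(y,u)+\Big(\gamma\cdot y-\theta-\sum_l\mu_lv_l+\tfrac12\Big).\tag{5}$$

The values of $\ell$ lie in $\mathbb Z+\frac12$, so $\ell$ is a unit.

**Claim 1.** *Wherever $b\neq0$, the functions $\ell$ and $b$ have the same sign. On cell $(r,c)$, we have $\ell>0$ exactly when $\gamma\cdot y\ge\theta$. On the cell of probe $l$, we have $\ell>0$ exactly when $\gamma\cdot y\ge\gamma\cdot y^l$.*

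*Proof.* The bracket in (5) has absolute value less than $\Gamma(|v|+2)$. This proves the first statement for $|v|\le p+4$. For larger $|v|$, (3) gives $b\le p+2-2|v|<-(|v|+2)$, so both functions are negative.

On the two kinds of cell in the claim, $b=0$. There the bracket equals $\gamma\cdot y-\theta+\frac12$ and $\gamma\cdot y-\gamma\cdot y^l+\frac12$, respectively. ∎

### A.3 Spanning

**Lemma 6.** *The tangent spaces of the units (5), together with the indicators of the holes, span $\mathbb R^{Q_n}$.*

*Proof.* Call a point *spanned* if its indicator lies in this span. We process the cells of level at most $p-2$ by increasing level. Within an odd level we go by increasing $|u|$, and within an even level by decreasing $|u|$.

We maintain the following invariant: every point of a processed cell $(h,u)$ is spanned, except possibly its leftover point, which is spanned once $(h+1,u)$ is processed. On reaching cell $(h,u)$, the invariant gives two facts.

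- **(F1)** All points of level at most $h-2$ are spanned.
- **(F2)** If $h\equiv u_i\pmod2$ and no unit has level $h+1$, then all points of fiber $u+e_i$ of level at most $h$ are spanned.

For (F2), the congruence makes $(h,u+e_i)$ precede $(h,u)$, and that cell has no leftover point.

*The block.* Suppose a unit $\ell$ has center $u$ and level $h$. By (3) and Claim 1, the part of $\{\ell>0\}$ outside fiber $u$ has level at most $h-2$, with one exception. A special unit also reaches fiber $u+e_i$, up to level $h$. Fact (F2) applies to that fiber, by (2) and the spacing of the flexible levels. So all of $\{\ell>0\}$ outside fiber $u$ is spanned.

Inside fiber $u$, the set $\{\ell>0\}$ consists of the block and of spanned points. The block is $\Sigma_h$ together with a point of weight $h-1$, so it is affinely independent. Affine functions take arbitrary values on it. Subtracting indicators of spanned points from elements of $T(\ell)$, we conclude that every point of the block is spanned.

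At this stage, whether or not such a unit exists, all of fiber $u$ below level $h$ is spanned. Holes are spanned by definition.

*The probes.* Take the probes of the cell in the order in which they chose their points. For probe $l$ of a unit $\ell$, consider the function

$$v_l\,\mathbf 1[\ell>0]\in T(\ell).$$

By (3) and Claim 1, its support outside fiber $u$ has level at most $h-2$, again with one exception. If $\ell$ has a free direction $i\ne l$, the support also meets fiber $u+e_i$, up to level $h$. In that case $h\in\{h_0,h_0+1\}$, so no unit has level $h+1$, and (F2) applies by (4).

Inside fiber $u$, the support consists of the lower levels, the point of the probe, and the points of the cell with a larger value of $\gamma\cdot y$. Those last points were assigned earlier in this cell, so they are spanned. Hence the point of the probe is spanned, and the invariant is preserved.

*The terminal blocks.* No unit has level $p-1$, so at the end all points of level at most $p-2$ are spanned. A terminal unit is positive on its whole fiber, and elsewhere only at levels at most $p-2$. The $p+1$ points of weight at least $p-1$ in $Q_p$ are affinely independent, so they are spanned as well. ∎

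### A.4 Balancing

**Lemma 7.** *The sum of the positive parts of the units (5) is a sum of at most $(k+1)n^5$ ridge functions of range $O(n^2\log^4n)$.*

*Proof.* The assignment of points in fiber $u$ depends only on the following data:

- whether $u$ has an extra unit;
- the number $\eta(u)$ of holes;
- the labels of the probes in $u$, and which of these probes are in a free direction.

Each move has one fixed level. These data are therefore determined by $\eta(u)$ and by the membership of $u$ in the cylinders $X_j$, $X_j+e_l$ and those of Lemma 4, item 1. All these cylinders are short, and $\eta$ is supported on points of weight two. So the assignment is 3-local.

Now fix a level $r$. The existence of the unit $(c,r)$, and its move if it has one, are 3-local functions of $c$. Its numbers $\beta_l,\mu_l$ are read from the assignments in fibers $c+e_l$ and $c+e_l+e_i$. After at most two given bits are flipped, the first three ones of the result are determined by the first five ones of $c$. Hence $(\beta_l,\mu_l)_{l\in[t]}$ is a 5-local function of $c$.

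Group the units by their level and by the list of the first five ones of their center. There are at most $(k+1)n^5$ groups. The centers of a group form a cylinder of some length $j$, with $j=t$ if there are fewer than five ones. Within the group,

$$\ell_c(y,u)=g(y,u_1,\dots,u_j)+\tfrac12-\sum_{l>j}\alpha_lv_l ,$$

where the integer-valued affine function $g$ and the numbers $\alpha_l$ do not depend on $c$. For fixed $u$, as $c$ runs over the cylinder, $(v_l)_{l>j}$ runs once over $Q_{t-j}$. Therefore

$$\sum_c(\ell_c)_+=\varphi\circ g,\qquad\varphi(s)=\sum_{(v_l)_{l>j}}\Big(s+\tfrac12-\sum_{l>j}\alpha_lv_l\Big)_+ .$$

By (5), $|g|=O(p\Gamma\cdot pt)=O(n^2\log^4n)$. ∎

To conclude, let $V$ be the span of these ridge functions and of the at most $n$ hole indicators. Lemma 3 gives $\operatorname{cost}(V)=O(n^7\log^5n)$. By Lemmas 2, 6 and 7,

$$\operatorname{cost}(\mathbb R^{Q_n})\le\Big\lfloor\frac{2^n}{n+1}\Big\rfloor+O(n^7\log^5n).$$

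Theorem 1 now follows from Lemma 1. ∎

## B Technical Lemmas

**Proof of Lemma 1.** Take a balanced list with $\mathcal A+\sum_jT(\ell_j)=\mathbb R^{Q_n}$. Any further hidden units can be given zero weights. Choose linear maps $g\mapsto a_j^g\in\mathcal A$ such that
$$g=a_0^g+\sum_ja_j^g\,\mathbf 1[\ell_j>0]\qquad\text{for all }g\in\mathbb R^{Q_n}.$$
For $\lambda>0$ define

$$F_\lambda(g)=\Big(a_0^g-\lambda\sum_j(\ell_j)_+\Big)+\sum_j\operatorname{sp}(\lambda\ell_j+a_j^g).$$

The bracket is affine because the list is balanced. So $F_\lambda(g)$ is the unnormalized log-probability of an RBM.

The $\ell_j$ have no zeros on $Q_n$, and $|\operatorname{sp}(s)-s_+|\le e^{-|s|}$. Hence $F_\lambda(g)\to g$ as $\lambda\to\infty$, uniformly for $g$ in compact sets.

Let $P$ be strictly positive and put $f=\log P$. For large $\lambda$, the continuous map $g\mapsto f+g-F_\lambda(g)$ sends the closed unit ball around $f$ into itself. By Brouwer's theorem it has a fixed point $g$, and then $F_\lambda(g)=f$. ∎

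**Proof of Lemma 2.** Let $(h_i)$ be a balanced list attaining the cost of $V$. Write $\sum_j(\ell_j)_+=a_0+\sum_ia_i\mathbf 1[h_i>0]$ with $a_0,a_i\in\mathcal A$. For small $\varepsilon>0$, the function $h_i-\varepsilon a_i$ has the same signs as $h_i$. Then

$$\sum_i(h_i-\varepsilon a_i)_++\sum_j(\varepsilon\ell_j)_+=\sum_i(h_i)_++\varepsilon a_0\in\mathcal A .$$

So the units $h_i-\varepsilon a_i$ and $\varepsilon\ell_j$ form a balanced list, with tangent spaces $T(h_i)$ and $T(\ell_j)$. ∎

**Proof of Lemma 3.** The $n$ units $x_i-\frac12$ have positive parts $x_i/2$, so they are balanced. Together with $\mathcal A$, their tangent spaces span all polynomials of degree at most two.

Consider a ridge function $\varphi\circ g$, shifted so that $g$ takes values in $\{0,\dots,R\}$. The $R$ units $g-s-\frac12$, for $0\le s<R$, have positive parts summing to $g^2/2$. By Lemma 2 they can be added at cost $R$. Their tangent spaces contain the functions $\mathbf 1[g>s]$, which together with the constants span all functions of $g$. Repeat this for each ridge function. ∎

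## C Proof of Theorem 2

Let $M=n+1\ge16$, and index the coordinates by the nonzero elements of $\mathbb F_2^r$. Let $\sigma(x)=\sum_ax_a\,a\in\mathbb F_2^r$. The Hamming code $\mathcal C=\ker\sigma$ has $2^n/M$ elements. Fix a subspace $W\subset\mathbb F_2^r$ with four elements. Put $S=\mathbb F_2^r\setminus W$ and $\tau=2/(M-8)\le\frac14$, and define

$$\ell(x)=2+\tau-\sum_{a\in S}x_a-(1+2\tau)\sum_{a\in W\setminus\{0\}}x_a .$$

This function is positive at the following points and negative at all others:

| point | value of $\ell$ |
|---|---|
| $0$ | $2+\tau$ |
| $e_a$, $a\in S$ | $1+\tau$ |
| $e_a$, $a\in W\setminus\{0\}$ | $1-\tau$ |
| $e_a+e_b$, distinct $a,b\in S$ | $\tau$ |

Our units are $\ell_c(x)=\ell(x+c)$ for $c\in\mathcal C$, with addition modulo 2.

**Balancing.** We have $\sum_c\ell_c(x)_+=\sum_{z:\,\sigma(z)=g}\ell(z)_+$, where $g=\sigma(x)$. The number of unordered pairs in $S$ with sum $g$ is $(M-8)/2$ for $g\in S$, and $(M-4)/2$ for $g\in W\setminus\{0\}$. The sum therefore equals

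$$\begin{cases}2+\tau&\text{if }g=0,\\ 1+\tau+\tau(M-8)/2&\text{if }g\in S,\\ 1-\tau+\tau(M-4)/2&\text{if }g\in W\setminus\{0\}.\end{cases}$$

All three values are $2+\tau$.

**Spanning.** The tangent spaces contain the $\mathcal C$-translates of the $0/1$-valued functions $\mathbf 1[\ell>0]$ and $x_a\mathbf 1[\ell>0]$. It suffices to show that these span over $\mathbb F_2$, since an odd determinant is nonzero.

Suppose they do not. Their annihilator in $\mathbb F_2^{Q_n}$ is then a nonzero space on which the 2-group $\mathcal C$ acts. This space has even cardinality, and every nontrivial orbit has even size. So the number of fixed vectors is even, and there is a nonzero one. It has the form $\psi\circ\sigma$ with $0\ne\psi:\mathbb F_2^r\to\mathbb F_2$.

For $a\in W\setminus\{0\}$ we have $x_a\mathbf 1[\ell>0]=\delta_{e_a}$, and hence $\psi(a)=0$. For $a\in S$, orthogonality to $x_a\mathbf 1[\ell>0]$ gives

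$$\psi(a)=\sum_{b\in S\setminus\{a\}}\psi(a+b)=\sum_{g\in S\setminus(a+W)}\psi(g).$$

The second equality holds because $a+b$ runs over the nonzero elements outside $a+W$, and $\psi$ vanishes on $W\setminus\{0\}$.

The right side depends only on the coset $a+W$, so $\psi$ is constant on each coset contained in $S$. The right side is then a sum over whole cosets of size four, so it is zero. Thus $\psi$ vanishes away from $0$. The only point of $\{\ell>0\}$ with $\sigma(x)=0$ is $x=0$, so orthogonality to $\mathbf 1[\ell>0]$ gives $\psi(0)=0$. This contradicts $\psi\neq0$.

The statements about RBMs follow from Lemma 1. ∎

## D Proof of Corollary 1

By homogeneity we may take $\alpha_j=\pm1$. Once these signs and the activation patterns are fixed, the network is linear in its remaining $m(n+1)+1$ parameters. Finitely many proper subspaces cannot cover $\mathbb R^{Q_n}$, so $w(n)\ge\lceil(2^n-1)/(n+1)\rceil$. For $n=2^r-1$ this bound equals $2^n/(n+1)$.

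For the upper bounds, replace $\operatorname{sp}(s)$ by $s_+$ in the definition of $F_\lambda$. Then $F_\lambda(f)=f$ for all large $\lambda$. In general, the affine term costs one more neuron, which is always active and whose offset is absorbed in $b$. The cost bound of Appendix A then gives $w(n)\le2^n/(n+1)+O(n^8)$.

For the units of Theorem 2 we can take $a_0^f=0$, and $\sum_j(\ell_j)_+$ is constant. No further neuron is needed. ∎
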